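\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\OB}{\overline{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Supp}{\mathtt{S}}
\newcommand{\Proj}{\mathtt{Proj}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\title{Finest Splitting for SOS Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a polynomial is a sum of squares (SOS) is usually decided by a semidefinite program (SDP). Dai and Xia gave a sufficient condition under which the terms of a polynomial can be divided into groups so that the polynomial is SOS if and only if every group is SOS. We give a necessary and sufficient condition. Given the support, and the signs of any chosen coefficients at even exponents, we determine all the partitions that are valid for every polynomial with these data. The finest one is computed in time essentially linear in the number of entries of the Gram matrix. No family of independent tests on linear images of the coefficients has a smaller largest sub-problem, and no linear reduction of the Gram matrix has a smaller largest block. The signs can give an exponential gain over the minimal coordinate projections of Permenter and Parrilo: for a family with $6n+2$ terms, the largest block drops from order at least $\binom{2n}{n}$ to order $2$. We also solve the splitting problem for non-negativity, where the convex covers of Dai and Xia turn out to be the only splittings determined by the support.
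\end{abstract}

\section{Introduction}

Sums of squares have served as certificates of non-negativity since Hilbert. The Gram matrix method \cite{CLR} turns the search for such a certificate into an SDP, and this is the basis of much of polynomial optimization \cite{Las,Par}. The SDP grows quickly with the degree and the number of variables, so one wants to shrink it without changing its answer.

One way is to discard monomials which cannot occur in the squares \cite{Rez78,KKW,WM}. Another is to break the problem into pieces, using symmetry \cite{GP,Lof} or sparsity. Dai and Xia \cite{DX} introduced convex cover polynomials and the wider class of split polynomials. Their main theorem \cite[Theorem 4]{DX} says that a split polynomial is SOS if and only if certain sub-polynomials with disjoint supports are SOS. They also asked when a split polynomial must be a convex cover polynomial.

The closest later work is that of Permenter and Parrilo \cite{PP15}. Their minimal coordinate projection block-diagonalizes the Gram matrix without loss and covers the split polynomials. It was extended to Jordan algebras in \cite{PP20}. The term sparsity methods \cite{WLX,TSSOS} produce block relaxations, and the TSSOS hierarchy is lossless once its blocks have stabilized. These results prove that particular constructions are valid, and in \cite{PP15,PP20} that they are minimal within a class of orthogonal projections. They do not say whether the SOS problem can split for some other reason. Li and Xia \cite{LX} proved that the full support admits no block decomposition, and asked whether coordinate projections detect all supports which admit one.

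In this paper we determine all splittings. The data are the support $P$ and the signs of any chosen coefficients at even exponents. From them we construct a partition of $P$ into \emph{components} and a set of redundant monomial squares. The main result (Theorem \ref{thm:main}) is that a partition of $P$ splits the SOS problem if and only if it cuts no component. We also characterize the sub-polynomials which inherit the SOS property (Theorem \ref{thm:sub}). When no sign is prescribed, our blocks are those of \cite{PP15}, and the ``if'' directions follow from that work. The converses and the use of signs are, to our knowledge, new. With signs, the blocks can be exponentially smaller than those of \cite{DX,PP15} and the stabilized blocks of \cite{TSSOS} (Proposition \ref{prop:gap}).

The construction remains optimal when much more general reductions are allowed (Theorems \ref{thm:tests} and \ref{thm:blocks}). For the question of Dai and Xia, we show that splittings come from convex covers whenever the Newton polytope is a large enough dilate (Theorem \ref{thm:dilate}), and that convex covers are exactly the splittings which are valid for non-negativity (Theorem \ref{thm:psd}). The question of Li and Xia has a negative answer (Remark \ref{rem:LX}).

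Section \ref{sec:pre} fixes notation. Section \ref{sec:closed} treats a single sub-polynomial and Section \ref{sec:split} proves the main theorem. Optimality is proved in Section \ref{sec:lin}, and convex covers are studied in Section \ref{sec:cover}. Section \ref{sec:alg} gives the algorithm and Section \ref{sec:cmp} compares it with earlier methods.

\section{Preliminary}\label{sec:pre}

For a real polynomial $p=\sum c_\alpha x^\alpha$ in $x=(x_1,\dots,x_n)$, let $\Supp(p)\subseteq\ZZ_+^n$ be its support, and let $\Proj(p,T)=\sum_{\alpha\in T}c_\alpha x^\alpha$. Polynomials with support in a finite set $P$ are identified with vectors in $\RR^P$. We write $P^e=P\cap2\ZZ^n$, $\one_S$ for the indicator vector of $S$, and $K^*$ for the dual of a cone $K$.

\begin{definition}
A \emph{signed support} consists of a finite nonempty set $P\subseteq\ZZ_+^n$ and two disjoint subsets $P^+,P^-$ of $P^e$. It is \emph{unsigned} if $P^+=P^-=\emptyset$. Let $\OO$ be the set of polynomials with support exactly $P$ whose coefficients are positive on $P^+$ and negative on $P^-$. Put $E=P^e\setminus P^-$. The points of $P\setminus P^+$ are called \emph{seeds}.
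\end{definition}

A signed support is fixed from now on. For a given polynomial, one may put every even exponent into $P^+$ or $P^-$. Signs at the other exponents are not used in this paper.

The set $\OO$ is open in $\RR^P$, and its closure $\OB$ is a polyhedral cone. A vector $w\in\RR^P$ belongs to $\OB^*$ if and only if
\begin{equation}\label{eq:w}
w\ge0\ \text{ on }P\setminus P^-\qquad\text{and}\qquad w\le0\ \text{ on }P\setminus P^+ .
\end{equation}

\begin{definition}\label{def:red}
A finite set $U\subseteq\ZZ_+^n$ is \emph{reduced} if every $\beta\in U$ satisfies $2\beta\in E$ or is the midpoint of two distinct points of $U$.
\end{definition}

A vertex of $\conv(U)$ is not such a midpoint, so reduced sets lie in $\frac12\conv(E)$. A union of reduced sets is reduced. Hence there is a largest reduced set, which we denote by $Q$. This set and the next lemma are known in essence from \cite{Rez89,KKW}.

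\begin{lemma}\label{lem:Q}
If $p\in\OB$ and $p=\sum q_i^2$, then $\Supp(q_i)\subseteq Q$ for all $i$.
\end{lemma}

\begin{proof}
Let $U=\bigcup\Supp(q_i)$. If $\beta\in U$ is not the midpoint of two distinct points of $U$, the coefficient of $x^{2\beta}$ in $p$ is positive, so $2\beta\in E$. Thus $U$ is reduced.
\end{proof}

If $P\not\subseteq Q+Q$, no member of $\OO$ is SOS. We therefore assume, unless stated otherwise, that
\begin{equation}\label{eq:stand}
P\subseteq Q+Q .
\end{equation}

For a symmetric matrix $G$ indexed by $Q$ and a vector $y\in\RR^{Q+Q}$, put
\[
\pi(G)=\sum_{\beta,\gamma\in Q}G_{\beta\gamma}x^{\beta+\gamma},\qquad M(y)=(y_{\beta+\gamma})_{\beta,\gamma\in Q}.
\]
The map $\pi$ is onto $\RR^{Q+Q}$, and $M$ is its adjoint. For a finite set $B$, let $\Sigma(B)$ be the cone of sums of squares of polynomials supported in $B$. It is well known that $\Sigma(Q)=\{\pi(G):G\succeq0\}$ is closed and that its dual is $\{y:M(y)\succeq0\}$. By Lemma \ref{lem:Q}, the SOS members of $\OB$ form the closed convex cone
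\[
K=\Sigma(Q)\cap\OB\subseteq\RR^P .
\]
Its dual $K^*$ is taken in $\RR^P$.

\section{Closed set}\label{sec:closed}

This section decides which sub-polynomials of an SOS polynomial must be SOS (Theorem \ref{thm:sub}). The following definition and Lemma \ref{lem:proj} restate the coordinate projections of \cite{PP15} in terms of exponents.

\begin{definition}
A set $C\subseteq Q+Q$ is \emph{closed} if, for all $\beta,\gamma,\delta\in Q$, not necessarily distinct,
\[
\beta+\gamma\in C\ \text{ and }\ \gamma+\delta\in C\quad\Longrightarrow\quad\beta+\delta\in C .
\]
The relation $\beta+\gamma\in C$ is then an equivalence relation on $\{\beta\in Q:2\beta\in C\}$ and involves no other point of $Q$. Its classes are the \emph{blocks} of $C$. For $T\subseteq Q+Q$, let $\cl(T)$ be the smallest closed set containing $T$.
\end{definition}

The set $\cl(T)$ exists because intersections of closed sets are closed. A closed set is the union of the sets $B+B$ over its blocks $B$. The minimal coordinate projection of \cite{PP15} keeps the entries $G_{\beta\gamma}$ with $\beta+\gamma\in\cl(P)$.

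\begin{lemma}\label{lem:proj}
If $C$ is closed and $p\in\Sigma(Q)$, then $\Proj(p,C)\in\sum_B\Sigma(B)$, where $B$ runs over the blocks of $C$.
\end{lemma}

\begin{proof}
Write $p=\sum_iq_i^2$ with $\Supp(q_i)\subseteq Q$. Since $\beta+\gamma\in C$ exactly when $\beta$ and $\gamma$ lie in a common block, $\Proj(p,C)=\sum_i\sum_B\Proj(q_i,B)^2$.
\end{proof}

The converse rests on a maximum principle. Its first part uses only the midpoint inequalities $y_{\gamma+\delta}^2\le y_{2\gamma}y_{2\delta}$, which are studied systematically in \cite{BRSVY}.

\begin{lemma}\label{lem:max}
Suppose $M(y)\succeq0$, $t\ge0$ and $y\le t$ on $E$. Then $|y|\le t$ on $Q+Q$. If $t=1$, the set $\{\alpha:y_\alpha=1\}$ is closed.
\end{lemma}

\begin{proof}
Let $\mu=\max_{\beta\in Q}y_{2\beta}$, and among the points attaining it choose $\beta$ of largest Euclidean norm. Suppose $\mu>t$. Then $2\beta\notin E$, so $2\beta=\gamma+\delta$ with distinct $\gamma,\delta\in Q$. From $\mu^2\le y_{2\gamma}y_{2\delta}$ we get $y_{2\gamma}=y_{2\delta}=\mu$. One of $\gamma,\delta$ has larger norm than $\beta$, a contradiction. So $\mu\le t$.

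Write $y_{\beta+\gamma}=\langle v_\beta,v_\gamma\rangle$ with Euclidean vectors $v_\beta$. Then $\|v_\beta\|^2\le t$, which gives $|y|\le t$. If $t=1$, then $y_{\beta+\gamma}=1$ holds if and only if $v_\beta$ and $v_\gamma$ are the same unit vector. This relation is transitive.
\end{proof}

The next lemma says that the SDP is strictly feasible for some member of $\OO$; compare the facial reduction viewpoint of \cite{WM}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(1)] There is a matrix $G\succ0$ with $\pi(G)\in\OO$. The cone $K$ has nonempty interior in $\RR^P$, and $K\cap\OO$ is dense in $K$.
\item[(2)] $K^*=\{y|_P+w:\ M(y)\succeq0,\ w\in\OB^*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $V=\{\pi(G):G\succ0\}$ is an open convex cone in $\RR^{Q+Q}$. Suppose it misses $\OB$. Then some $y\ne0$ is non-negative on $V$ and non-positive on $\OB$. So $M(y)\succeq0$, and $y\le0$ on $E$ because $x^\alpha\in\OB$ for $\alpha\in E$. Lemma \ref{lem:max} with $t=0$ gives $y=0$, a contradiction. Hence $V$ meets $\OB$ and, being open, meets $\OO$.

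The set $V\cap\OO\subseteq K$ is open in $\RR^P$. So the interior of $K$ is nonempty, and hence dense in $K$. Its points with no zero coordinate belong to $\OO$. This proves (1).

If the relative interiors of two convex cones meet, the dual of their intersection is the sum of their duals \cite[Corollary 16.4.2]{Roc}. Apply this to $\Sigma(Q)$ and $\OB$ in $\RR^{Q+Q}$, and restrict to $\RR^P$ to obtain (2).
\end{proof}

\begin{lemma}\label{lem:one}
Let $S\subseteq P$. If $\one_S=y|_P+w$ with $M(y)\succeq0$ and $w\in\OB^*$, then $y=1$ on $\cl(S\setminus P^+)$.
\end{lemma}

\begin{proof}
By \eqref{eq:w}, $y\le1$ on $E$ and $y\ge1$ on $S\setminus P^+$. By Lemma \ref{lem:max}, the set $\{\alpha:y_\alpha=1\}$ contains $S\setminus P^+$ and is closed.
\end{proof}

\begin{theorem}\label{thm:sub}
For $S\subseteq P$ the following are equivalent.
\begin{enumerate}
\item[(1)] $\Proj(p,S)$ is SOS for every SOS polynomial $p\in\OO$.
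\item[(2)] $\Proj(p,S)$ is non-negative at $(1,\dots,1)$ for every SOS polynomial $p\in\OO$.
\item[(3)] $\one_S\in K^*$.
\item[(4)] $P\cap\cl(S\setminus P^+)\subseteq S\cup P^-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) because $K\cap\OO$ is dense in $K$. Put $C=\cl(S\setminus P^+)$.

Assume (3), and write $\one_S=y|_P+w$ as in Lemma \ref{lem:dual}. For $\alpha\in(P\cap C)\setminus P^-$, we have $y_\alpha=1$ by Lemma \ref{lem:one} and $w_\alpha\ge0$ by \eqref{eq:w}. Hence $\alpha\in S$, which proves (4).

Assume (4), and let $p\in\OO$ be SOS. Then
\[
\Proj(p,S)=\Proj(p,C)+\sum_{\alpha\in S\setminus C}c_\alpha x^\alpha+\sum_{\alpha\in(P\cap C)\setminus S}(-c_\alpha)x^\alpha .
\]
The first summand is SOS by Lemmas \ref{lem:Q} and \ref{lem:proj}. The other two are sums of monomial squares, since $S\setminus C\subseteq P^+$ and $(P\cap C)\setminus S\subseteq P^-$.
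\end{proof}

\section{Splitting}\label{sec:split}

We now define the components of a signed support and prove the main result (Theorem \ref{thm:main}).

\begin{definition}[Splitting]\label{def:split}
A partition $P=S_1\cup\dots\cup S_r$ is a \emph{splitting} if, for every $p\in\OO$, the polynomial $p$ is SOS if and only if all the $\Proj(p,S_j)$ are SOS.
\end{definition}

\begin{definition}[Component]\label{def:comp}
From now on let $C=\cl(P\setminus P^+)$. Join two blocks $B,B'$ of $C$ if $B+B$ meets $B'+B'$. Let $\mathcal B_1,\dots,\mathcal B_u$ be the connected components of this graph, and put
\[
C_i=\bigcup_{B\in\mathcal B_i}(B+B),\qquad P_i=P\cap C_i\quad(1\le i\le u),\qquad P_0=P\setminus C .
\]
The sets $P_1,\dots,P_u$ are the \emph{components} of the signed support.
\end{definition}

The sets $C_1,\dots,C_u$ partition $C$, and $P_0\subseteq P^+$.

\begin{lemma}\label{lem:comp}
Each $C_i$ is closed, its blocks are the members of $\mathcal B_i$, and $C_i=\cl(P_i\setminus P^+)$. In particular every component contains a seed.
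\end{lemma}

\begin{proof}
If $\beta+\gamma\in C_i$, then $\beta$ and $\gamma$ lie in a block $B$ of $C$. Since $B+B$ meets $C_i$, we have $B\in\mathcal B_i$. This proves the first two claims, and so $C_i'=\cl(P_i\setminus P^+)\subseteq C_i$. The relations defined by $C_1',\dots,C_u'$ involve pairwise disjoint subsets of $Q$. Hence $\bigcup C_i'$ is closed. It contains all seeds, so it equals $C$, and $C_i'=C_i$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $K_i=K\cap\RR^{P_i}$. Then $K=K_0\oplus K_1\oplus\dots\oplus K_u$. For $i\ge1$, the vector $\one_{P_i}$ spans an extreme ray of $K^*$.
\end{lemma}

\begin{proof}
Let $p\in K$. For $i\ge1$ we have $\Proj(p,P_i)=\Proj(p,C_i)\in K_i$ by Lemmas \ref{lem:proj} and \ref{lem:comp}. Also $\Proj(p,P_0)\in K_0$, since it is a sum of monomial squares. This gives the direct sum. Consequently $K^*=\bigoplus K_i^*$, with $K_i^*$ taken in $\RR^{P_i}$. These cones are pointed by Lemma \ref{lem:dual}(1). Moreover $\one_{P_i}\in K_i^*$, since it is evaluation at $(1,\dots,1)$.

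Let $i\ge1$ and $\one_{P_i}=\ell'+\ell''$ with $\ell',\ell''\in K^*$. By pointedness, $\ell'$ vanishes outside $P_i$. Write $\ell'=y'|_P+w'$ and $\ell''=y''|_P+w''$ as in Lemma \ref{lem:dual}. Lemmas \ref{lem:one} and \ref{lem:comp} give $y'+y''=1$ on $C_i$. So $w'+w''=0$ on $P_i$, and \eqref{eq:w} forces $w'=0$ on $P_i$.

For $B\in\mathcal B_i$, the principal submatrices of $M(y')$ and $M(y'')$ on $B$ are positive semidefinite, and their sum is the all-ones matrix. That matrix has rank one, so both are multiples of it. Thus $y'$ is constant on $B+B$. As $\mathcal B_i$ is connected, $y'$ is constant on $C_i$. Hence $\ell'$ is a multiple of $\one_{P_i}$.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(1)] A polynomial $p\in\OO$ is SOS if and only if $\Proj(p,P_i)\in\sum_{B\in\mathcal B_i}\Sigma(B)$ for $i=1,\dots,u$.
\item[(2)] A partition of $P$ is a splitting if and only if each component lies in a single part.
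\end{enumerate}
In particular, the components together with the singletons of $P_0$ form the unique finest splitting.
\end{theorem}

\begin{proof}
In (1), necessity follows from Lemmas \ref{lem:Q}, \ref{lem:proj} and \ref{lem:comp}, and sufficiency from $P_0\subseteq P^+$.

Suppose each component lies in a single part of $S_1,\dots,S_r$. Then each $\Proj(p,S_j)$ is a sum of monomial squares and of some of the $\Proj(p,P_i)$ with $i\ge1$. So it is SOS whenever $p$ is. Since $p=\sum_j\Proj(p,S_j)$, the partition is a splitting.

Conversely, let $S_1,\dots,S_r$ be a splitting and let $i\ge1$. By Theorem \ref{thm:sub}, $\one_{S_j}\in K^*$ for all $j$. By the direct sum in Lemma \ref{lem:ext}, also $\one_{S_j\cap P_i}\in K^*$. These vectors add up to $\one_{P_i}$, which spans an extreme ray. So each $S_j\cap P_i$ is empty or equal to $P_i$.
\end{proof}

\begin{remark}\label{rem:DX}
In the notation of \cite{DX}, the hypothesis on $T$ in their Theorems 3 and 4 implies that $\sigma(T)+\sigma(T)$ is closed with the single block $\sigma(T)$. Their sub-polynomial is the projection to this set. Those theorems are therefore the one-block case of Lemma \ref{lem:proj}, whose proof works for any finite set $Q$.
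\end{remark}

The one-block condition is not necessary, even for unsigned supports.

\begin{example}\label{ex:small}
Consider the unsigned support of
\[
p=c_1+c_2x^2y^2z^2+c_3x^2+c_4y^2z^2+c_5x^2y^2+c_6x^2z^2+c_7xyz .
\]
Writing monomials for exponents, $Q=\{1,xyz,x,yz,xy,xz\}$. The blocks are $\{1,xyz\}$, $\{x,yz\}$, $\{xy\}$ and $\{xz\}$. There are three components: $\{x^2y^2\}$, $\{x^2z^2\}$ and the rest. So $p$ is SOS if and only if $c_1,\dots,c_6>0$ and $|c_7|\le2\sqrt{c_1c_2}+2\sqrt{c_3c_4}$.

Now take a closed set which contains $xyz$ and has only one block. That block contains $1,xyz,x,yz$. Since $x\cdot xyz=xy\cdot xz$, it is all of $Q$. So the criterion of \cite{DX} with this basis gives no decomposition.
\end{example}

\section{Linear reduction}\label{sec:lin}

One might hope to do better with overlapping sub-polynomials, or after a linear change of the coefficients or of the Gram matrix. This section shows that neither helps. Theorem \ref{thm:tests} concerns the number of coefficients in a sub-problem, and Theorem \ref{thm:blocks} the order of a block.

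\begin{theorem}\label{thm:tests}
For $j=1,\dots,r$, let $L_j:\RR^P\to\RR^{m_j}$ be a surjective linear map, and let $t_j$ be a semialgebraic function on $\RR^{m_j}$ with finitely many values. Suppose that, for $p\in\OO$, the values $t_1(L_1p),\dots,t_r(L_rp)$ determine whether $p$ is SOS. Then for each component $P_i$ there is a $j$ such that $\Proj(p,P_i)$ is a linear function of $L_jp$. In particular $m_j\ge\#P_i$.
\end{theorem}

\begin{proof}
Let $W_j=(\ker L_j)^\perp$ and $D=\OB^*+\sum_j(K^*\cap W_j)$. This is a finite sum of closed subcones of the pointed closed cone $K^*$, so it is closed. Put $K'=D^*$, so that $K\subseteq K'\subseteq\OB$. We first prove $K'=K$, which gives $D=K^*$.

Suppose $K'\ne K$. Then $\Gamma=\partial K\cap\operatorname{int}K'$ is nonempty. It is a topological manifold of dimension $\#P-1$, because $K$ is convex with nonempty interior. Each $t_j$ is locally constant outside the zero set of a nonzero polynomial $f_j$. Let $q\in\operatorname{int}K'$ satisfy $f_j(L_jq)\ne0$ for all $j$. Then, near $q$, either all members of $\OO$ are SOS or none is. In the first case $q\in\operatorname{int}K$, since $K$ is closed and $\OO$ is dense near $q$. In the second case $q\notin K$ by Lemma \ref{lem:dual}(1). Thus the zero sets of the $f_j\circ L_j$ cover $\Gamma$, and one of them contains a nonempty open subset of $\Gamma$.

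For this $j$, choose a nonzero polynomial of the form $g=f\circ L_j$, of least degree, which vanishes on some nonempty open set $\Gamma'\subseteq\Gamma$. Its partial derivatives have the same form and smaller degree, and they are not all zero. Hence $\nabla g(q)\ne0$ at some $q\in\Gamma'$. Note that $\nabla g(q)\in W_j$. Near $q$ the set $\{g=0\}$ is a smooth hypersurface, and by invariance of domain $\Gamma'$ contains a neighbourhood of $q$ in it.

Take a nonzero $\ell\in K^*$ with $\langle\ell,q\rangle=0$. It has a local minimum at $q$ on the hypersurface, so it is a multiple of $\nabla g(q)$. Therefore $\ell\in D$. So $\ell$ is non-negative on $K'$ and vanishes at an interior point of $K'$, which is impossible. This proves $D=K^*$.

For $\lambda\in\RR_{>0}^n$, let $\ell_\lambda=(\lambda^\alpha\one_{P_i}(\alpha))_{\alpha\in P}$. Scaling the variables by $\lambda$ preserves $K$, so $\ell_\lambda$ spans an extreme ray of $K^*$ by Lemma \ref{lem:ext}. It is positive at a seed, so it is not in $\OB^*$. Since $D=K^*$, it lies in some $W_j$.

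If the theorem failed for $P_i$, there would be $h_j\in\ker L_j$ with $\Proj(h_j,P_i)\neq0$ for every $j$. Choose $\lambda\in\RR_{>0}^n$ at which none of the polynomials $\Proj(h_j,P_i)$ vanishes. Then $\langle\ell_\lambda,h_j\rangle\ne0$ for all $j$, so $\ell_\lambda$ lies in no $W_j$, a contradiction.
\end{proof}

In particular, none of the cones $K_1,\dots,K_u$ is a direct sum of two nonzero cones in any linear coordinates.

\begin{definition}
Let $T\subseteq P$. A \emph{linear reduction for $T$ with orders $n_1,\dots,n_r$} consists of linear maps $\Phi_j$ from symmetric matrices indexed by $Q$ to symmetric $n_j\times n_j$ matrices, and of symmetric polynomial matrices $Y_j(x)$ of the same orders. We require that each $\Phi_j$ preserve positive semidefiniteness, that $Y_j(x)\succeq0$ for all real $x$, and that
\begin{equation}\label{eq:red}
\sum_j\langle\Phi_j(G),Y_j(x)\rangle=\Proj(\pi(G),T)\qquad\text{whenever }G\succeq0,\ \pi(G)\in\OO .
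\end{equation}
\end{definition}

The case $T=P$ includes the reductions of \cite{GP,Lof,PP15,PP20}, as long as the same reduction is used for all of $\OO$. The case $T\supseteq P\setminus P^+$ also allows monomial squares to be set aside. The proof below ends with the standard argument on chains of faces; see \cite{FGPST}.

\begin{theorem}\label{thm:blocks}
Every linear reduction for $T$ satisfies $\max_jn_j\ge\#B$ for each block $B$ of $\cl(T)$. Consequently, over all $T\supseteq P\setminus P^+$, the least possible value of $\max_jn_j$ is the size of the largest block of $C$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual}(1), identity \eqref{eq:red} holds on a nonempty open subset of the linear space $\pi^{-1}(\RR^P)$, and hence on the whole space. Fix $\lambda\in\RR_{>0}^n$ and let $W=\sum_j\Phi_j^*(Y_j(\lambda))$. The adjoints $\Phi_j^*$ preserve positive semidefiniteness, so each summand is positive semidefinite. By \eqref{eq:red}, $W$ is orthogonal to $\ker\pi$. So $W=M(z)$ for some $z$, and \eqref{eq:red} gives $z_\alpha=\lambda^\alpha\one_T(\alpha)$ on $P$.

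Put $y_\alpha=\lambda^{-\alpha}z_\alpha$. Then $M(y)\succeq0$ and $y|_P=\one_T$, so $y=1$ on $\cl(T)$ by Lemma \ref{lem:max}. Thus the principal submatrix of $W$ on $B$ is $v(\lambda)v(\lambda)^\top$, where $v(\lambda)=(\lambda^\beta)_{\beta\in B}$.

Let $\Psi_j(Y)$ be the principal submatrix of $\Phi_j^*(Y)$ on $B$. Since $v(\lambda)v(\lambda)^\top$ has rank one,
\[
\Psi_j(Y_j(\lambda))=\omega_j(\lambda)\,v(\lambda)v(\lambda)^\top
\]
with continuous functions $\omega_j\ge0$ of sum $1$. Some $\omega_j$ is positive on a nonempty open set. Choose $b=\#B$ points $\lambda_1,\dots,\lambda_b$ in that set with $v(\lambda_1),\dots,v(\lambda_b)$ linearly independent.

Put $Z_s=Y_j(\lambda_1)+\dots+Y_j(\lambda_s)$ and $Z_0=0$. Then $\Psi_j(Z_s)$ has rank $s$. If $Z_s$ and $Z_{s-1}$ had the same range, we would have $Z_s\preceq cZ_{s-1}$ for some $c>0$, and $\Psi_j(Z_s)$ would have rank at most $s-1$. So the ranges of $Z_0,\dots,Z_b$ increase strictly, and $n_j\ge b$.

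Finally, $T\supseteq P\setminus P^+$ implies $\cl(T)\supseteq C$. The bound is attained for $T=P\cap C$ by taking the principal submatrices of $G$ on the blocks of $C$.
\end{proof}

\begin{remark}\label{rem:LX}
Linearity cannot be dropped from Theorem \ref{thm:blocks}. For the unsigned support $P=\{0,1,10\}$ we have $Q=\{0,\dots,5\}$. The identities $1+j=0+(j+1)$ show inductively that $Q$ is a single block of $\cl(P)$. So the only coordinate projection is the identity. However, $f=9-10x+x^{10}$ equals
\[
5(1-x)^2+\tfrac52(1-x^2)^2+\tfrac32(1-x^4)^2+\tfrac12(x^2-x^4)^2+(x^3-x^5)^2 .
\]
Every SOS polynomial $p$ with support $P$ has the form $af(\lambda x)+c$ with $a>0$, $\lambda\ne0$ and $c=p(1/\lambda)\ge0$. Hence it lies in $\Sigma(\{0,1,2,4\})+\Sigma(\{3,5\})$. The two sets are disjoint and neither suffices alone, so $P$ is block SOS decomposable in the sense of \cite{LX}. This answers the question in \cite[Section 5]{LX} in the negative.
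\end{remark}

\section{Convex cover polynomial}\label{sec:cover}

A convex cover polynomial \cite{DX} is one whose support is covered by pairwise disjoint proper faces of its Newton polytope $\Delta=\conv(P)$. We show that these covers account for all splittings when $\Delta$ is a large dilate (Theorem \ref{thm:dilate}), and deduce the splitting theorem for non-negativity (Theorem \ref{thm:psd}). The use of dilation goes back to Reznick \cite{Rez89}; see also \cite{PR}.

In this section we replace \eqref{eq:stand} by the weaker assumption that all vertices of $\Delta$ lie in $E$. Without it, no member of $\OO$ is non-negative. We count $\Delta$ among its faces and put $m=\dim\Delta$.

For each seed, take the smallest face containing it. As long as two of these faces meet, replace them by the smallest face containing both. This ends with pairwise disjoint faces $F_1,\dots,F_s$. By induction, for any family of pairwise disjoint faces covering the seeds, each $F_j$ lies in a member of that family. In the unsigned case, the members of $\OO$ are thus convex cover polynomials exactly when $s\ge2$.

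\begin{lemma}\label{lem:inface}
If \eqref{eq:stand} holds, each component lies in one of the $F_j$.
\end{lemma}

\begin{proof}
For $\beta,\gamma\in Q$, the point $\beta+\gamma$ lies in $F_j$ if and only if both $2\beta$ and $2\gamma$ do. Since the $F_j$ are disjoint, $(Q+Q)\cap\bigcup F_j$ is closed, so it contains $C$. For each block $B$ of $C$, the set $B+B$ therefore lies in a single $F_j$. Joined blocks have the same $j$.
\end{proof}

In the next three lemmas, $\Delta=2k\Delta_0$, where $\Delta_0$ is a lattice polytope and $k>2m$ is an integer. Put $Q^0=k\Delta_0\cap\ZZ^n$.

\begin{lemma}\label{lem:step}
Let $v_0,\dots,v_l$ be lattice points of $\Delta_0$ with $l\le m$. Let $\alpha=\sum\mu_iv_i\in\ZZ^n$, where $\mu_i>0$, $\sum\mu_i=2k$ and $\mu_0\le k$. Then $\alpha=\beta+\gamma$ with $\beta,\gamma\in Q^0$ and $2\beta=\sum\mu_i'v_i$, where $\mu_i'>0$, $\sum\mu_i'=2k$, and either $\mu_0'=2\mu_0$ or $\mu_0'>k$.
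\end{lemma}

\begin{proof}
Let $a=\sum_{i\ge1}(\lceil\mu_i\rceil-1)$, so that $a\ge2k-\mu_0-m$. Put $\nu_0=\max(0,k-a)$. For $i\ge1$ choose integers $0\le\nu_i\le\lceil\mu_i\rceil-1$ with sum $k-\nu_0$. If $\nu_0>0$, then $\mu_0-\nu_0\ge k-m>k/2$. Take $\gamma=\sum\nu_iv_i$, $\beta=\alpha-\gamma$ and $\mu_i'=2(\mu_i-\nu_i)$.
\end{proof}

\begin{lemma}\label{lem:full}
We have $Q=Q^0$, and \eqref{eq:stand} holds.
\end{lemma}

\begin{proof}
Write a lattice point $\alpha\in\Delta$ as $\sum_{i=0}^l\mu_iv_i$, with affinely independent vertices $v_i$ of $\Delta_0$ and positive weights of sum $2k$. Let $\mu_0$ be the smallest weight. If $l=0$, then $\alpha=kv_0+kv_0$ is a vertex of $\Delta$ and lies in $E$.

If $l\ge1$, then $\mu_0\le k$, and Lemma \ref{lem:step} gives $\alpha=\beta+\gamma$ with $\beta,\gamma\in Q^0$. Here $\mu_0'>\mu_0$, so $2\beta\ne\alpha$ by affine independence, and $\beta\ne\gamma$. Hence $P\subseteq Q^0+Q^0$. Taking $\alpha\in2Q^0$ shows that $Q^0$ is reduced. As $Q\subseteq Q^0$, the two sets are equal.
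\end{proof}

\begin{lemma}\label{lem:reach}
Let $\alpha\in C_i$ lie in the relative interior of a face $F$ of $\Delta$, and let $\varepsilon\in F\cap2k\ZZ^n$. Then $\varepsilon\in C_i$, and the block of $\varepsilon/2$ contains a point $\delta$ with $2\delta$ in the relative interior of $F$.
\end{lemma}

\begin{proof}
We can write $\alpha=\sum_{j=0}^l\mu_jv_j$ with $l\le m$, $v_0=\varepsilon/(2k)$, the other $v_j$ vertices of $F/(2k)$, and positive weights of sum $2k$. Indeed, if $\alpha\ne\varepsilon$, extend the segment from $\varepsilon$ through $\alpha$ to a proper face of $F$, and apply Carath\'eodory's theorem there. Any combination of the same $v_j$ with positive weights of sum $2k$ lies in the relative interior of $F$.

If $\mu_0\le k$, apply Lemma \ref{lem:step}. Since $C_i$ is closed, $2\beta\in C_i$, and we replace $\alpha$ by $2\beta$. After finitely many steps $\mu_0>k$. Then $\alpha=\varepsilon/2+\delta$, where
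\[
\delta=(\mu_0-k)v_0+\sum_{j\ge1}\mu_jv_j\in Q .
\]
So $\varepsilon/2$ and $\delta$ lie in a common block of $C_i$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm:dilate}
Suppose the vertices of $\Delta$ and the points of $P^+$ lie in $2k\ZZ^n$ for some integer $k>2\dim\Delta$. Then the components are $P\cap F_1,\dots,P\cap F_s$. In particular, an unsigned support of this kind has a splitting into two or more nonempty parts if and only if its polynomials are convex cover polynomials.
\end{theorem}

\begin{proof}
Call a face \emph{active} if its relative interior meets $C$. Suppose the relative interior of $F$ meets $C_i$. By Lemma \ref{lem:reach}, the vertices of $F$ and the points of $P^+\cap F$ lie in $C_i$. A seed in $F$ lies in some $C_j$. By the same lemma, so do the vertices of the smallest face containing it. These are vertices of $F$, so $j=i$. Thus $P\cap F\subseteq P_i$.

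The smallest face containing a seed is active. If two active faces $F,F'$ meet, they share a vertex $\varepsilon$. By Lemma \ref{lem:reach}, the block of $\varepsilon/2$ contains points $\delta,\delta'$ with $2\delta$ and $2\delta'$ in the relative interiors of $F$ and $F'$. Then $\delta+\delta'\in C$, and a face contains this point if and only if it contains $F\cup F'$. So the smallest face containing $F\cup F'$ is active.

Hence every $F_j$ is active, and $P\cap F_j$ lies in one component. Lemma \ref{lem:inface} gives the reverse inclusion. The last statement follows from Theorem \ref{thm:main}.
\end{proof}

Define a \emph{splitting for non-negativity} as in Definition \ref{def:split}, with ``non-negative on $\RR^n$'' in place of ``SOS''. No divisibility is assumed in the next theorem.

\begin{theorem}\label{thm:psd}
A partition of $P$ is a splitting for non-negativity if and only if each $P\cap F_j$ lies in a single part.
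\end{theorem}

\begin{proof}
If $p$ is non-negative, so is $\Proj(p,F)$ for every face $F$ of its Newton polytope \cite[Theorem 3.6]{Rez89}. The terms of $p\in\OO$ outside $\bigcup F_j$ are monomial squares. This proves sufficiency.

Conversely, let $S_1,\dots,S_r$ be a splitting for non-negativity. Take an odd $k>2m$. The polynomials of the signed support $(kP,kP^+,kP^-)$ are the polynomials $\tilde p=p(x_1^k,\dots,x_n^k)$ with $p\in\OO$. This signed support satisfies \eqref{eq:stand} by Lemma \ref{lem:full}, and its components are the sets $k(P\cap F_j)$ by Theorem \ref{thm:dilate}.

If $\tilde p$ is SOS, then $p$ is non-negative because $k$ is odd. Hence
\[
\Proj(\tilde p,kS_i)(1,\dots,1)=\Proj(p,S_i)(1,\dots,1)\ge0\qquad(i=1,\dots,r).
\]
By the implication (2)$\Rightarrow$(1) of Theorem \ref{thm:sub}, the sets $kS_i$ form a splitting. By Theorem \ref{thm:main}, each $k(P\cap F_j)$ lies in one of them.
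\end{proof}

\begin{corollary}
If \eqref{eq:stand} holds and the components are not the sets $P\cap F_j$, then $\OO$ contains a non-negative polynomial which is not SOS.
\end{corollary}

\begin{proof}
Otherwise the finest splitting is also a splitting for non-negativity. By Theorem \ref{thm:psd}, each $P\cap F_j$ lies in one of its parts. That part contains a seed, so it is a component, and Lemma \ref{lem:inface} gives equality.
\end{proof}

The corollary applies to Example \ref{ex:small}, where the exponent of $xyz$ is interior to $\Delta$ and so $s=1$.

\section{Algorithm}\label{sec:alg}

The algorithm of \cite{DX} tries only some candidate sets, and may miss a split. Theorem \ref{thm:main} removes the need for a search, since one closure computation gives the finest splitting.

\begin{algorithm}\label{alg}
The input is a nonzero polynomial $p$.
\begin{enumerate}
\item Let $P=\Supp(p)$, and divide $P^e$ into $P^+$ and $P^-$ by the signs of the coefficients. Starting from $\frac12\conv(E)\cap\ZZ^n$, delete points which violate Definition \ref{def:red} until none does. Call the result $Q$. If $P\not\subseteq Q+Q$, return ``not SOS''.
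\item Mark the seeds, and partition $Q$ into singletons.
\item While some marked point $\alpha$ is unprocessed, process it as follows. For each pair $\beta,\gamma\in Q$ with $\beta+\gamma=\alpha$, mark $2\beta$ and $2\gamma$. If $\beta$ and $\gamma$ lie in different parts $B$ and $B'$, also mark all of $B+B'$ and merge the two parts.
\item Keep the parts $B$ for which $2B$ is marked. Group them into $\mathcal B_1,\dots,\mathcal B_u$ as in Definition \ref{def:comp}.
\item For each $i$, decide by an SDP whether $\Proj(p,P_i)\in\sum_{B\in\mathcal B_i}\Sigma(B)$. If one of them is infeasible, return ``not SOS''. Otherwise return the squares found and the terms of $\Proj(p,P_0)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}
Algorithm \ref{alg} is correct. Once the pairs of points of $Q$ have been sorted by their sums, Steps 2--4 take $O((\#Q)^2)$ operations.
\end{proposition}

\begin{proof}
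Step 1 never deletes a point of a reduced set, so it finds the largest one. Throughout Step 3, every marked point lies in $C$, and $B+B$ is marked for every part $B$ with at least two points. Both properties survive a merge, the first because $C$ is closed.

At the end, suppose $\beta+\gamma$ and $\gamma+\delta$ are marked. Then $\beta$ and $\delta$ lie in one part and $2\beta$ is marked, so $\beta+\delta$ is marked. Thus the marked set is closed and equals $C$, and Step 4 keeps its blocks. Correctness follows from Lemma \ref{lem:Q} and Theorem \ref{thm:main}.

Each pair is examined at most once when its sum is processed, at most once in a merge, and a bounded number of times in Step 4.
\end{proof}

The set $Q$ itself may be exponentially large in the size of the input. For fixed degree it has polynomial size, and the finest splitting is then found in polynomial time.

\section{Comparison}\label{sec:cmp}

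We compare block sizes on a family where they can be determined by hand. No numerical experiments are reported.

Let $n\ge2$, and take variables $x_i,y_i,z_i$ for $1\le i\le n$. Define the monomials
\[
U=x_1\cdots x_n,\qquad X_i=x_i^{2n},
\]
\[
A_i=y_iz_iUX_i,\qquad Y_i=y_iUX_i,\qquad Z_i=z_iX_i,\qquad V_i=y_iz_i^2X_i^2 .
\]
They satisfy $A_iX_i=Y_iZ_i$ and $A_iZ_i=UV_i$. Consider the polynomial with $6n+2$ terms
\[
h_n=c_0+c_1U^2+\sum_{i=1}^n\bigl(a_{i1}A_i^2+a_{i2}X_i^2+a_{i3}Y_i^2+a_{i4}Z_i^2+a_{i5}V_i^2+b_iA_iX_i\bigr),
\]
where $b_i\ne0$ and all other coefficients are positive. We take $P^+=P^e$ and again write monomials for exponents.

\begin{proposition}\label{prop:gap}
\begin{enumerate}
\item[(1)] Algorithm \ref{alg} produces $n$ independent SDPs for $h_n$, each with two blocks of order $2$. The polynomial $h_n$ is SOS if and only if $|b_i|\le2\sqrt{a_{i1}a_{i2}}+2\sqrt{a_{i3}a_{i4}}$ for all $i$.
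\item[(2)] Every closed set containing $P$ has a block of size at least $\binom{2n}{n}$. So does every closed set which contains a seed and has only one block.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H$ be the set of monomials in $x_1,\dots,x_n$ of degree at most $2n$. We first show that $Q$ consists of $H$ and the monomials $A_i,Y_i,Z_i,V_i$.

Write a lattice point of $\frac12\conv(E)$ as a convex combination of the points of $\frac12E$. Let $t_i$ be the total weight on $A_i,Y_i,Z_i,V_i$, whose exponents in $(y_i,z_i)$ are $(1,1),(1,0),(0,1),(1,2)$. The exponents $(\eta,\zeta)$ of the point in $(y_i,z_i)$ satisfy $\eta\le t_i$, $\zeta-\eta\le t_i$ and $\eta+\zeta\ge t_i$. So $t_i<1$ forces $\eta=\zeta=t_i=0$. If all $t_i$ vanish, the point is in $H$.

If $t_i=1$, the point is $Y_i$, $Z_i$ or $V_i$, or lies on the segment from $A_i$ to the midpoint of $Y_i$ and $V_i$. On that segment the exponent of $x_j$, for $j\neq i$, runs from $1$ to $\frac12$. So its only lattice point is $A_i$.

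Give each $\beta\in H$ the extra coordinate $\beta_0=2n-\sum_{j\ge1}\beta_j$. If $\beta_j$ and $\beta_l$ are positive with $j\ne l$, then
\begin{equation}\label{eq:move}
2\beta=(\beta+e_j-e_l)+(\beta-e_j+e_l),
\end{equation}
with both summands in $H$. The remaining points of $H$ are $1$ and the $X_i$. So the set described is reduced, and it is $Q$.

(1) The seeds are the monomials $A_iX_i$. Comparing exponents of $y_i$ and $z_i$ shows that the only factorizations of this seed over $Q$ are $A_i\cdot X_i$ and $Y_i\cdot Z_i$. Each of $A_i^2,X_i^2,Y_i^2,Z_i^2$ has only its trivial factorization; here we use $Y_iV_i\ne A_i^2$. So the blocks of $C$ are $\{A_i,X_i\}$ and $\{Y_i,Z_i\}$, and two blocks are joined only when they have the same index. Theorem \ref{thm:main} gives the inequalities.

(2) Let $C'$ be a closed set of either kind. It contains $U^2$. This is clear in the first case. In the second, the block contains $A_i$ and $Z_i$ for some $i$, and hence contains $U$, because $A_iZ_i=UV_i$.

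By \eqref{eq:move}, the set $\{\beta\in H:2\beta\in C'\}$ is stable under moving one unit between two positive coordinates. It contains $U$, all of whose $n+1$ coordinates are positive. Any target in $H$ is reached from $U$ by moving units from coordinates above their target value to coordinates below it. The receiving coordinates never decrease, so they stay positive. Hence $2H\subseteq C'$.

If $\beta\in H$ has degree at most $n$, then $2\beta\in H$ and $0+2\beta\in C'$. So the block of $0$ contains all these points $2\beta$, and there are $\binom{2n}{n}$ of them.
\end{proof}

The minimal coordinate projection of \cite{PP15} and the stabilized pattern of \cite{TSSOS} both correspond to closed sets containing $P$. On $h_n$ they therefore need a block of order at least $\binom{2n}{n}$. By Theorem \ref{thm:blocks}, so does every linear reduction for $T=P$. By Remark \ref{rem:DX}, the same bound holds for the set $\sigma(T)$ of any sub-polynomial in \cite[Theorems 3 and 4]{DX} which contains a seed. For $n=10$ the polynomial has $62$ terms, and a block of order at least $184756$ is replaced by twenty blocks of order $2$.

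\end{document}
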